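\documentclass[10pt,journal]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Lookup DAGs that attain the entropy bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trie-folding compresses a forwarding table by merging equal subtrees, and it can miss the entropy by an unbounded factor. We show that the entropy itself is attained by a DAG whose lookups may test an address bit again. Every trie with $\ell$ leaves, $h$-bit addresses and $\delta$ next hops of entropy $H$ has an equivalent DAG of $(1+o(1))(2+H)\ell$ bits in which each lookup takes at most $1+o(1)$ times its original number of steps, provided that $\log(h\delta)=o(\sqrt{\log\ell})$. This is a case of a bound for general decision trees and context models, whose leading constant is optimal. The method also shows that the largest branching program size of a Boolean function with $N$ ones is $(1+o(1))\log\binom{2^h}{N}/\log N$ for $h^{\omega(1)}\le N\le2^{h-1}$. If no lookup may become slower at all, some tries cannot be shrunk by more than a constant factor. However, random sets of about $2^{\alpha h}$ addresses, with fixed $0<\alpha<1/2$, can be stored within a constant factor of their entropy with at most $h$ steps per lookup. All bounds are asymptotic and concern static tables.
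\end{abstract}

\section{Selecting and Partitioning the Nodes of a Binary Tree}\label{sec:trees}

Consider a rooted tree in which every node has at most two children. A set $F$ of nodes is an \emph{antichain} if no member is an ancestor of another. The \emph{selector} of $F$ is the binary tree whose leaves are the members of $F$ and whose $|F|-1$ inner nodes are their pairwise lowest common ancestors. If a path from the root is known to pass through a member of $F$, then its turns at the inner nodes of the selector tell us which member it is.

We need to cut a tree into pieces so that all selectors involved are shallow. The next three lemmas adapt, in this order, the rank bound of \cite{EH}, the tree partition of \cite{Fred} and the evaluation order of \cite{SU}. Logarithms are to base~2.

\begin{lemma}\label{lem:rank}
In a tree of height at most $h$, every antichain with more than $(h+1)^d$ nodes has a subset of $2^d$ nodes whose selector is the complete binary tree of depth $d$.
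\end{lemma}
\begin{proof}
Let $\phi(h,d)=\sum_{i<d}\binom hi\le(h+1)^d$. We show by induction that $|F|>\phi(h,d)$ suffices. For $d=0$ take any member. For $d\ge1$ we have $|F|\ge2$, so the root is not in $F$. If both subtrees of the root hold more than $\phi(h-1,d-1)$ members, take a subset for depth $d-1$ from each. Otherwise one subtree holds more than $\phi(h,d)-\phi(h-1,d-1)=\phi(h-1,d)$ members, and we use that subtree.
\end{proof}

From now on the nodes have positive weights, and the weight of a set is the sum over its members.

\begin{lemma}\label{lem:chunks}
Let the tree have weight $W$, let $B>0$, and let $A$ be a set closed under taking ancestors. One can mark at most $|A|+2W/B$ nodes, including $A$, so that every connected component of unmarked nodes has weight less than $B$ and has at most one edge going down to a marked node.
\end{lemma}
\begin{proof}
As long as possible, take a lowest node whose remaining subtree has weight at least $B$, mark it, and delete this subtree. This marks at most $W/B$ nodes and leaves components of weight less than $B$. Now mark the lowest common ancestors of the marked nodes, which at most doubles their number, and mark $A$. The marked set is closed under lowest common ancestors. If two edges went down from a component to marked nodes, the lowest common ancestor of these two nodes would lie in the component, which is impossible.
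\end{proof}

The \emph{frontier} of a nonempty ancestor-closed set $U$ consists of the nodes outside $U$ whose parent is in $U$. It is an antichain.

\begin{lemma}\label{lem:packets}
Let the tree have weight less than $B$, let every node have weight at most $\theta\le B$, and let $\Gamma\ge\theta$. The nodes can be partitioned into nonempty sets $P_1,\dots,P_k$ of weight at most $\Gamma$, all but the last of weight more than $\Gamma-\theta$, so that every union $P_1\cup\dots\cup P_j$ is ancestor-closed and has at most $2+\log(B/\theta)$ frontier nodes.
\end{lemma}
\begin{proof}
List the nodes in preorder, visiting the child with the lighter subtree first. Call a node \emph{big} if its subtree has weight more than $\theta$. Start a new \emph{run} of the list at the root and at every child of a big node. A run is either a single big node or the whole subtree of a node that is not big. Thus it has weight at most $\theta$.

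Cut the list just before a run that starts at $v$. The frontier consists of $v$ and the second children of those ancestors of $v$ that have $v$ in their first subtree. These ancestors are big, and the subtree weight at least halves from each of them to the next. Hence there are at most $1+\log(B/\theta)$ of them. It remains to fill $P_1,P_2,\dots$ greedily with consecutive runs.
\end{proof}

\section{Lookup DAGs}\label{sec:model}

An \emph{address} is a string in $\{0,1\}^h$, and a \emph{table} assigns one of $\delta$ next hops to each address. A \emph{lookup DAG}, also called a deterministic branching program, is a rooted acyclic graph. Each inner node names an address bit and has one outgoing edge for each value of that bit. Each sink names a next hop. A lookup starts at the root and follows the edges chosen by the address. It has no stack or other working memory besides its current position. Each inner node visited is one \emph{step}, and sinks are not counted in the size.

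A \emph{decision tree} is a lookup DAG that is a tree of height at most $h$. It is a \emph{trie} if the nodes at depth $i$ test bit $i+1$. A lookup DAG is \emph{equivalent} to a decision tree $T$ if it gives the same table. It has \emph{stretch} $\sigma$ if every address takes at most $\sigma$ times as many steps in it as in $T$.

The entropy of $T$ is defined from the following data.
\begin{description}
\item[$n$] is the number of inner nodes of $T$.
\item[$c$] is a \emph{coloring} of the nodes with $Q$ colors. Two nodes of the same color must be inner nodes that test the same bit, or leaves with the same next hop.
\item[$\pi(v)$] is the \emph{pattern} of an inner node $v$, the ordered pair of the colors of its children.
\item[$n_q$] is the number of inner nodes of color $q$, and $n_{q,\pi}$ of these have pattern $\pi$.
\end{description}
We put
\[
E(T,c)=\sum_{v\text{ inner}}\log\frac{n_{c(v)}}{n_{c(v),\pi(v)}}.
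\]
By Gibbs' inequality, for any conditional distribution $P$,
\begin{equation}\label{eq:gibbs}
E(T,c)\le\sum_{v\text{ inner}}\log\frac1{P(\pi(v)\mid c(v))}.
\end{equation}
For a trie, the \emph{depth coloring} colors inner nodes by depth and leaves by next hop, so $Q\le h+\delta$. Finer colorings can record any further context, such as the last few address bits, and give higher-order entropies.

Trie-folding merges the equal subtrees of a trie into a \emph{prefix DAG}. Tapolcai, R\'etv\'ari and K\H{o}r\"osi \cite{TRK} bounded its expected size for a complete trie whose next hops are independent with entropy $H$. For two next hops their bound tends to $(6-2\log H)H$ bits per leaf. The companion paper \cite{RTKMH} defines the entropy of a trie with $\ell$ leaves as $(2+H)\ell$. It attains this value with a string index based on rank queries, and proposes the prefix DAG because following pointers is faster. It points out that the size of the prefix DAG is hard to bound for tries of arbitrary shape. The question behind both papers is whether a structure that merely follows pointers can reach the entropy without slowing down the lookup.

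The closest later result that we know is by Bille et al.\ \cite{BGGLW}. They store a binary trie in $O(n/\log n)$ words on a pointer machine, with search time linear in the query length. Their search uses a stack, their bounds have unspecified constant factors, and their worst-case size does not depend on the entropy. Ganardi et al.\ \cite{GHJLN} obtain bounds of the same kind for tree grammars and for turning formulas into circuits. Kieffer, Flajolet and Yang \cite{KFY} reach the entropy rate by encoding a decision diagram as a bit stream, which is not meant to be traversed. For unrestricted Boolean functions the optimal branching program size is $(1+o(1))2^h/h$ \cite{Kuz,BHR}, and entropy versions of such bounds are classical for circuits \cite{Lup,Pip}. From this work we borrow the idea of storing each short piece only once.

Our main result is Theorem~\ref{thm:main}. If $\log(hQ)=o(\sqrt{\log n})$ and $E(T,c)\ge n/h$, then $(1+o(1))E(T,c)$ bits and stretch $1+o(1)$ can be achieved together, for every shape and labeling of $T$. Section~\ref{sec:tables} applies this to forwarding tables and proves matching lower bounds. Section~\ref{sec:exact} studies lookups with no extra steps.

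\section{Folding with Shared Modules}\label{sec:fold}

A prefix DAG shares only complete subtrees, because a lookup that enters a shared piece forgets where it came from. We share inner pieces as well, and recover the lost information by testing a few address bits again with a selector. This costs about one node per piece. We therefore make each piece carry almost $\log n$ bits of entropy, which is the most that still forces the pieces to repeat.

Fix $T$ and $c$, and put
\begin{gather*}
\Lambda=\log n,\qquad t=\lceil\log(hQ)\rceil,\\
E=\max\{E(T,c),\,n/h\}.
\end{gather*}
Note that $\Lambda<h\le2^t$ and $n2^{-t}\le E\le2tn$. We will use two choices of parameters:
\begin{align*}
\text{(A)}\quad&r=\lfloor(\Lambda/t)^{1/2}\rfloor,&L&=r,&z&=2+2\log r,\\
\text{(B)}\quad&r=\lfloor(\Lambda/t^2)^{1/5}\rfloor,&L&=tr^3,&z&=2+2t.
\end{align*}
In this section all implied constants are absolute, and $r$ is assumed to exceed a large constant. For both choices,
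\[
r\le L\le\Lambda,\qquad 2+\log(Lr)\le z\le2+2t,
\]
and $tz=O(\Lambda/r^{3/2})$. So every factor $2^{O(tz)}$ below is at most $n^{1/(2r)}$, and
\begin{equation}\label{eq:negl}
n^{1-1/(2r)}\,2^{O(tz)}\le n2^{-3t}\le\frac E{L\Lambda}.
\end{equation}

\subsection{Weights, chunks and packets}

Let $\eta=2^{-2t}$. For each color $q$ of an inner node and each of the $Q^2$ patterns $\pi$, define
\[
P'(\pi\mid q)=(1-2\eta)\frac{n_{q,\pi}}{n_q}+\frac\eta{Q^2}.
\]
These numbers sum to $1-\eta$ over $\pi$. Give the inner node $v$ the weight $w(v)=-\log P'(\pi(v)\mid c(v))$. Then $\eta\le w(v)\le4t$. Since $-\log(1-2\eta)\le4\eta$, the total weight satisfies
\begin{equation}\label{eq:W}
W\le E+4\eta n\le(1+4/r)E.
\end{equation}

Apply Lemma~\ref{lem:chunks} to the tree of inner nodes, with $B=L\Lambda$ and with $A$ the set of inner nodes of depth less than $\Lambda/2$. We call the unmarked components \emph{chunks}. The marked node just below a chunk, if there is one, is its \emph{exit}. We have $|A|\le2\sqrt n$, and the root of each chunk is a child of a marked node. By \eqref{eq:negl} and \eqref{eq:W}, the number of marked nodes and chunks is
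\begin{equation}\label{eq:chunks}
O\!\left(\frac E{L\Lambda}\right).
\end{equation}

Next apply Lemma~\ref{lem:packets} to every chunk, with $\theta=\Lambda/r\ge4t$ and $\Gamma=\Lambda-\theta$. We call the resulting sets \emph{packets}. A chunk has $O(L)$ packets, and a packet has at most $\Lambda/\eta\le2^{3t}$ nodes. The total number of packets is at most
\begin{equation}\label{eq:packets}
\frac W{\Lambda-2\theta}+O\!\left(\frac E{L\Lambda}\right)\le(1+O(1/r))\frac E\Lambda .
\end{equation}

\subsection{Modules}

A \emph{module} is a part of a lookup DAG that is entered at a single node. Each edge leaving it goes to a sink or to a \emph{port}. A port is a placeholder linked to one outside node, and many edges may go to the same port.

Take a chunk with packets $P_1,\dots,P_k$. Let $F_0$ consist of its root, and let $F_j$ be the frontier of $P_1\cup\dots\cup P_j$ within the chunk. Thus $|F_j|\le z$ and $F_k=\emptyset$. We replace the chunk by a chain of modules $M_1,\dots,M_k$, entered at $M_1$.

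The module $M_j$ starts with the selector of $F_{j-1}$, whose inner nodes test the same bits as they do in $T$. It also contains a copy of $P_j$. An edge of the selector or of the copy, leading to the node $u$ of $T$, is directed as follows.
\begin{itemize}
\item If $u\in P_j$, it goes to the copy of $u$.
\item If $u$ is in a later packet, it goes to the port \emph{next}, which is linked to $M_{j+1}$.
\item If $u$ is the exit, it goes to the port \emph{out}, which is linked to the exit.
\item If $u$ is a leaf of $T$, it goes to the sink of that next hop.
\end{itemize}
When $|F_{j-1}|=1$, the module is entered at the copy of that node. Marked nodes are kept as \emph{ordinary} nodes, outside all modules.

By induction on $j$, a lookup enters $M_j$ only if its path in $T$ passes through a node of $F_{j-1}$. The selector finds this node, and the lookup continues its path in $T$ for as long as the path stays in $P_j$. Hence the new DAG is equivalent to $T$, and each module visited adds at most $z$ steps. A module has at most $2^{4t}$ nodes. A chain of $k$ modules has at most $k-1$ ports \emph{next} and one port \emph{out}, so \eqref{eq:packets} also bounds the total number of ports.

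The \emph{anchor} of a module is the root of its chunk. The \emph{stage} of $M_j$ is the pair $(i,j)$, where $i$ is the depth of the anchor. A marked node at depth $i$ has stage $(i,0)$. Every link between different modules or ordinary nodes increases the stage lexicographically. Two modules have the same \emph{type} if they have the same stage and are isomorphic, including the tested bits, the sinks and the names of the ports.

\begin{lemma}\label{lem:types}
The modules have at most $n^{1-1/(2r)}$ types.
\end{lemma}
\begin{proof}
A packet is a forest whose roots are leaves of the selector. Number its nodes in preorder, taking the roots from left to right. Describe the module by a header, followed by the patterns of these nodes. The header contains
\begin{itemize}
\item the stage and the number of nodes of the packet;
\item the shape and the tested bits of the selector;
\item for each leaf of the selector, whether it is in the packet, and its color;
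\item for each of the at most $z+1$ packet edges that go to a port, the number of its tail, its direction and the port.
\end{itemize}
This takes $O(tz)$ bits. Header and patterns determine the type, because colors determine tested bits and next hops.

Fix the header. The color of each node is then determined by the patterns of the earlier nodes. Since $\sum_\pi P'(\pi\mid q)\le1$, the sum of $2^{-\text{weight}}$ over all possible sequences of patterns is at most~1. So at most $2^\Gamma=n^{1-1/r}$ sequences have weight at most $\Gamma$. Multiplying by the $2^{O(tz)}$ headers proves the lemma.
\end{proof}

\subsection{Sharing the modules}

Modules of the same type lie in different chunks, whose roots have the same depth. Their anchors are thus distinct and form an antichain. To \emph{merge} a group of $K$ such modules, keep a single copy and send to it all links that entered any member. Replace each port of the copy by the selector of the $K$ anchors, which we call a \emph{return tree}. Link the leaf for a member's anchor to the place where that member's port was linked.

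\begin{lemma}\label{lem:merge}
Merging disjoint groups gives an equivalent lookup DAG. The return trees have at most as many nodes in total as the merged modules had ports. Passing through a merged module takes at most as many extra steps as the depth of the group's selector.
\end{lemma}
\begin{proof}
A lookup enters a module only if its path in $T$ passes through the anchor. So the return tree identifies the module that the lookup would have entered before merging, and sends it to the right place. The copy and its return trees form an acyclic unit with the common stage of the group. Links between units still increase the stage, so there is no cycle. Finally, a return tree has $K-1$ nodes and replaces $K$ ports.
\end{proof}

Take the parameters (A), and merge all modules of each type into one group. The ordinary nodes are bounded by \eqref{eq:chunks} and the return trees by \eqref{eq:packets}. The remaining copies have at most $n^{1-1/(2r)}2^{4t}$ nodes, which is bounded by \eqref{eq:negl}. Summing up, we obtain the following bound on the size alone.

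\begin{theorem}\label{thm:size}
Let $T$ be a decision tree with $n$ inner nodes on $h$-bit addresses, let $c$ be a coloring with $Q$ colors, and let $E=\max\{E(T,c),n/h\}$. If $\log(hQ)=o(\log n)$, then $T$ has an equivalent lookup DAG with at most $(1+o(1))E/\log n$ nodes.
\end{theorem}

\subsection{Lookup time and memory}

This DAG can be slow for two reasons. Its return trees can be deep, and a lookup may walk a whole chain to cross a chunk that takes only a few steps in $T$. We remove both problems with the parameters (B) and
\[
d=5t,\qquad s=tr^2,\qquad\lambda_0=t^2r^4\le\Lambda/r .
\]

The \emph{spine} of a chunk with an exit is the path from its root to the parent of the exit. If the spine has $\lambda<\lambda_0$ nodes, we put a \emph{bypass} in front of the chain. This is a fresh copy of the spine. Its last edge goes to the exit, and all edges that leave the spine go to $M_1$, where the lookup starts again from the root of the chunk.

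The first $\lfloor\lambda/s\rfloor$ blocks of $s$ nodes of the bypass are modules with two ports each, anchored at the root of the chunk. Its other nodes, fewer than $s$, are ordinary. To define the stages, we number these modules, these ordinary nodes and $M_1,\dots,M_k$ in this order. Lemmas \ref{lem:types} and \ref{lem:merge} remain valid, except that the bypass modules add new types. Such a type is described by $O(st)=O(\Lambda/r^3)$ bits, so there are at most $\sqrt n$ of them.

A bypass adds at most $2\lambda_0/s=2tr^2$ ports and fewer than $tr^2$ ordinary nodes. By \eqref{eq:chunks}, all bypasses together add $O(E/(r\Lambda))$ ports and ordinary nodes. There are $O(E/\Lambda)$ modules in all.

For each type, use Lemma~\ref{lem:rank} repeatedly to take out $2^d$ modules whose anchors have a complete selector of depth $d$, and merge them. At most $(h+1)^d=2^{O(tz)}$ modules of the type are left over. We keep them unmerged.

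\emph{Nodes.} The return trees have at most $(1+O(1/r))E/\Lambda$ nodes. There are $O(E/(r\Lambda))$ ordinary nodes. The copies kept for the groups have $O(E/\Lambda)\,2^{4t}/2^d=O(E/(r\Lambda))$ nodes. By \eqref{eq:negl}, the leftover modules also have $O(E/(r\Lambda))$ nodes.

\emph{Bits.} Store a return tree as an array of its $2^d-1$ bit indices in heap order, followed by its $2^d$ outgoing pointers. Store every other node as a bit index and two pointers. One flag per record tells the two formats apart. As $E\le2tn$, a pointer of $\Lambda+O(t)$ bits can address the whole memory or name a next hop. Each port is thus charged $\Lambda+O(t)$ bits, and each node outside the return trees $O(\Lambda)$ bits. The total is $(1+O(1/r))E$.

\emph{Steps.} A marked node costs one step, as in $T$. A lookup that crosses a chunk to its exit takes $\lambda$ steps there in $T$. If the chunk has a bypass, the lookup takes at most $d\lambda/s=O(\lambda/r)$ extra steps. Otherwise $\lambda\ge\lambda_0$, and the number of extra steps is at most
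\[
O(L)(z+d)=O(t^2r^3)=O(\lambda/r).
\]
There is at most one chunk that the lookup enters and does not cross, namely the one in which it ends. There it takes $O(\lambda_0)+O(L)(z+d)=O(\Lambda/r)$ extra steps. Such a lookup has at least $\Lambda/2$ steps in $T$, since all nodes of smaller depth are marked. Hence the stretch is $1+O(1/r)$.

These three estimates give the main result.

\begin{theorem}\label{thm:main}
Let $T$ be a decision tree with $n$ inner nodes on $h$-bit addresses, let $c$ be a coloring with $Q$ colors, and let $E=\max\{E(T,c),n/h\}$. If $\log(hQ)=o(\sqrt{\log n})$, then $T$ has an equivalent lookup DAG that
\begin{itemize}
\item has at most $(1+\varepsilon)E/\log n$ nodes,
\item is stored in at most $(1+\varepsilon)E$ bits, and
\item has stretch $1+\varepsilon$,
\end{itemize}
where $\varepsilon=O\bigl((\log^2(hQ)/\log n)^{1/5}\bigr)=o(1)$.
\end{theorem}

\section{Entropy Bounds for Forwarding Tables}\label{sec:tables}

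First consider a trie of arbitrary shape with $\ell=n+1$ leaves. Let $p_o$ be the fraction of leaves with next hop $o$, and let $H$ be the entropy of these fractions. Use the depth coloring. In \eqref{eq:gibbs}, let each child independently be an inner node with probability $1/2$, and a leaf with next hop $o$ with probability $p_o/2$. This gives $E(T,c)\le2n+\ell H$, so the entropy defined in \cite{RTKMH} is attained.

\begin{corollary}\label{cor:fib}
If $\log(h\delta)=o(\sqrt{\log\ell})$, every trie with $\ell$ leaves and next hop entropy $H$ has an equivalent lookup DAG of at most $(1+o(1))(2+H)\ell$ bits with stretch $1+o(1)$.
\end{corollary}

For a general decision tree, color the inner nodes by the tested bit, and use the probabilities $1/(2h)$ and $1/(2\delta)$ instead. Theorem~\ref{thm:size} then gives a branching program with at most $(1+o(1))\,n\log(4h\delta)/\log n$ nodes whenever $\log(h\delta)=o(\log n)$.

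Next we turn to the setting of \cite{TRK}, where the entropy is measured over all $2^h$ addresses.

\begin{corollary}\label{cor:table}
Let $f$ be a table, let $p$ be a distribution on the next hops, and let $\cE\ge\sum_x\log(1/p_{f(x)})$ be finite. If $\log(h\delta)=o(\log\cE)$, then $f$ has a lookup DAG with at most $(1+o(1))\cE/\log\cE$ nodes. If $\log(h\delta)=o(\sqrt{\log\cE})$, it can in addition be chosen to take at most $(1+o(1))\cE$ bits and $(1+o(1))h$ steps per lookup.
\end{corollary}
\begin{proof}
Let $T$ be the trie whose inner nodes are the prefixes below which $f$ is not constant, with the depth coloring. If $n\le\cE/\log^2\cE$, then $T$ itself will do. Otherwise $\log n\ge(1-o(1))\log\cE$, and by Theorems \ref{thm:size} and \ref{thm:main} it suffices to show that $n/h\le\cE$ and $E(T,c)\le\cE$.

Fix a most probable next hop. An address with a different next hop contributes at least~1 to the sum and has $h$ proper prefixes. Every inner node is such a prefix, so $n\le h\cE$.

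For a node $u$ at depth $i$, draw a block of $2^{h-i}$ independent next hops from $p$. If $u$ is inner, let $\mu(u)$ be the probability that the block is not constant. If $u$ is a leaf, let $\mu(u)$ be the probability that all entries equal the next hop of $u$. Let $P$ be the distribution of the pattern of a block, given that the block is not constant. For an inner node $v$ with children $v_0,v_1$ we have
\[
P(\pi(v)\mid c(v))=\frac{\mu(v_0)\mu(v_1)}{\mu(v)}.
\]
The product over $v$ telescopes to $\prod_xp_{f(x)}/\mu(\text{root})\ge2^{-\cE}$. Now apply \eqref{eq:gibbs}.
\end{proof}

To show that these bounds are optimal we use Shannon's counting argument.

\begin{lemma}\label{lem:count}
At most $2^{(m+2)(\log(h(m+\delta))+4)}$ tables have a lookup DAG with at most $m$ nodes.
\end{lemma}
\begin{proof}
There are $\delta$ constant tables. For any other table, traverse the DAG depth first. For each inner node write its bit index, and for each edge write whether it leads to a new inner node. For the at most $m+1$ edges that do not, also write the target. This prefix-free description has at most $(m+1)(\log(h(m+\delta))+4)$ bits.
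\end{proof}

Call a trie \emph{reduced} if no two sibling leaves have the same next hop. Different reduced tries give different tables.

\begin{theorem}\label{thm:lower}
Fix $0<\gamma<1$. The following bounds hold however slow the lookups are.
\begin{enumerate}
\item Prescribe the number of addresses of each next hop. Let $H$ be the entropy of these frequencies, and let $\cE=2^hH$. If $\log(h\delta)=o(\log\cE)$, then all but an $o(1)$ fraction of these tables need more than $(1-\gamma)\cE/\log\cE$ nodes.
\item Let $T$ be a reduced trie with the depth coloring $c$. If $E(T,c)\ge n/h$ and $\log(h\delta)=o(\log n)$, then all but an $o(1)$ fraction of the tries with the same counts $n_{q,\pi}$ need more than $(1-\gamma)E(T,c)/\log n$ nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
There are at least $2^{mH}/(m+1)^a$ strings of length $m$ over $a$ letters with prescribed frequencies of entropy $H$ \cite[Ch.~11]{CT}. So the first class has at least $2^{\cE}/(2^h+1)^\delta=2^{(1-o(1))\cE}$ members.

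In the second class, we may arrange the patterns of each depth in any order from left to right. All resulting tries are different and reduced. Their number is at least
\[
2^{E(T,c)}/(n+1)^{h(\delta+1)^2}=2^{(1-o(1))E(T,c)}.
\]
Here $\log E(T,c)=(1+o(1))\log n$.

By Lemma~\ref{lem:count}, DAGs of the stated sizes give at most $2^{(1-\gamma+o(1))\cE}$ and $2^{(1-\gamma+o(1))E(T,c)}$ tables, respectively.
\end{proof}

The sizes of the two classes also show that no encoding at all can improve the leading constant in the number of bits.

For a Boolean function with $N\le2^{h-1}$ ones we have $N\le\cE\le N(h+2)$ and $\log\binom{2^h}N=\cE-O(h)$. Combining Corollary~\ref{cor:table} with Theorem~\ref{thm:lower} therefore determines the Shannon function of this class.

\begin{corollary}\label{cor:shannon}
Let $N\le2^{h-1}$ and $\log h=o(\log N)$. The largest branching program size of a function of $h$ bits with $N$ ones is
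\[
(1+o(1))\,\frac{\log\binom{2^h}N}{\log N}.
\]
If $\log h=o(\sqrt{\log N})$, every such function has a program within this size bound that takes at most $(1+o(1))h$ steps.
\end{corollary}

\section{Lookup without Extra Steps}\label{sec:exact}

It remains to ask whether the extra steps are needed. We use the random model of \cite{TRK} with two next hops, one of them rare. Fix $0<\alpha<1/2$ and put $N=2^{\alpha h}$. Let each address be a \emph{key} independently with probability $p=N/2^h$. The table is the indicator of the set $S$ of keys. Its entropy is $\cE=\Theta(Nh)$, so $\cE/\log\cE=\Theta(N/\alpha)$.

A lookup DAG is \emph{read-once} if no lookup tests a bit twice. Prefix DAGs are read-once, in whatever order the bits are taken. The next lemma uses the standard cut-and-paste argument for codes; see \cite{Juk}.

\begin{lemma}\label{lem:readonce}
With probability $1-o(1)$, every read-once lookup DAG for $S$ has $\Omega(Nh)$ nodes, where the constant depends on $\alpha$.
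\end{lemma}
\begin{proof}
Fix $\beta$ with $\alpha<\beta<1/2$ and an integer $m>2/(\beta-\alpha)$. With probability $1-o(1)$ the following hold. First, $|S|\ge N/2$. Second, no two keys differ in exactly one bit, since the expected number of such pairs is at most $Nph=o(1)$. Third, no $m$ keys agree on a common set of at least $\beta h$ positions, since the expected number of such sets of keys is at most $2^{2h}(N2^{-\beta h})^m=o(1)$.

By the second property, the lookup of a key tests all $h$ bits. Suppose keys $x$ and $y$ reach a node $v$ after testing the sets of positions $I_x$ and $I_y$. If $I_x\not\subseteq I_y$, follow the path of $x$ to $v$, and then the path of $y$ up to its first test of a position in $I_x$. Some address follows this path and tests a bit twice, which is impossible. By symmetry $I_x=I_y=I$.

The address that agrees with $x$ on $I$ and with $y$ elsewhere passes through $v$ and is a key. So the keys through $v$ form a product of a set of strings on $I$ and a set of strings on its complement. If $\beta h\le|I|\le(1-\beta)h$, both factors have fewer than $m$ members, by the third property. Each key visits at least $(1-2\beta)h-1$ such nodes, and each such node serves fewer than $m^2$ keys.
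\end{proof}

A prefix DAG with explicit pointers thus takes $\Omega(\cE\log\cE)$ bits on these tables. Here $\log\cE=\Theta(\log(1/H))$, so the factor $\log(1/H)$ in \cite{TRK} cannot be removed in this range. The lemma also shows that the stretch in Theorem~\ref{thm:main} cannot be lowered to~1.

\begin{theorem}\label{thm:stretch}
There are tries with $n\to\infty$ inner nodes and $h,\delta=O(\log n)$ that have equivalent lookup DAGs with $O(n/\log n)$ nodes and stretch $1+o(1)$, while every equivalent lookup DAG with stretch $1$ has $\Omega(n)$ nodes.
\end{theorem}
\begin{proof}
Take $\alpha=1/4$ and a set $S$ with $N/2\le|S|\le2N$ that satisfies the conclusion of Lemma~\ref{lem:readonce}. Let the inner nodes of $T$ be the proper prefixes of the keys, so $|S|-1\le n\le2Nh$. Let the next hop of a leaf be the triple of its depth, the parity of its prefix, and whether it is a key. Color the inner nodes by depth and parity, and the leaves by next hop. Then $Q=O(h)$, and each color has at most nine patterns. Hence $E=O(n)$, and Theorem~\ref{thm:main} gives the upper bound.

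Suppose that an address ends in a leaf of depth $i$. Flipping any of its first $i$ bits changes either the depth of its leaf or the parity. So every equivalent DAG must test these $i$ bits, and with stretch~1 it tests each of them once and tests nothing else. Keeping only the third component of the next hops gives a read-once DAG for $S$. It has $\Omega(Nh)=\Omega(n)$ nodes.
\end{proof}

For the random table itself, in contrast, $h$ steps are enough to come within a constant factor of the entropy, although no read-once DAG does so. The return trees will use bits that have not been tested yet. This can send a lookup to the wrong key, and a two-bit check will detect the mistake. Only lookups that end in rejection ever repeat a test.

\begin{theorem}\label{thm:exact}
Fix $0<\alpha<1/2$, and let $h$ be large enough in terms of $\alpha$. The random set $S$ has a lookup DAG in which every lookup takes at most $h$ steps, and whose expected number of nodes is $O(N/\alpha)=O(\cE/\log\cE)$, with an absolute constant.
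\end{theorem}
\begin{proof}
Put $b=\lfloor\alpha h/10\rfloor$, $k=\lceil h/b\rceil$, $d=\lceil\log h\rceil$ and $g=\lceil2\sqrt h\rceil+1$. As $\binom g2\ge2^d$, we can fix distinct two-element sets $J_\kappa\subseteq\{1,\dots,g\}$ for all $\kappa\in\{0,1\}^d$. Divide the address into an \emph{index} $\kappa$ of $d$ bits and, for $j=1,\dots,k$,
\begin{itemize}
\item a \emph{check field} $C_j$ of $g$ bits,
\item a \emph{return field} $D_j$ of $d$ bits,
\item a \emph{data field} $X_j$ of at most $b$ bits.
\end{itemize}
Only $o(h)$ bits lie outside the data fields.

\emph{The root tree.} The lookup first tests the index $\kappa$, and then the positions outside $J_\kappa$ of every check field. This part has $2^{o(h)}$ nodes. It then tests the bits of $X_1,\dots,X_k$ in order, as long as at least two keys agree with everything tested so far. If no key agrees, it rejects. If exactly one key $y$ agrees, it goes on to verify $y$. At depth $i$, the expected number of nodes with at least two keys is at most $\min\{2^i,N^22^{-i}\}$. So the root tree has $O(N)$ nodes in expectation.

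The root tree fails to separate the keys only if two of them agree on all bits it can test. This has probability at most $Np\,2^{k(d+2)}=2^{-\Omega(h)}$. In that event we use a plain trie with at most $h|S|$ nodes instead. By the Cauchy--Schwarz inequality this adds $o(N)$ to the expectation.

\emph{The rounds.} Verification has $k$ rounds. For a key $y$, let $\rho_j(y)$ be the suffix of $X_j(y)$ that the root tree has not tested. The \emph{class} of $y$ in round $j$ is
\[
\bigl(\rho_j(y),\ \kappa(y)\oplus D_j(y),\ C_j(y)\oplus\mathbf 1_{J_{\kappa(y)}}\bigr),
\]
where $\mathbf 1_J$ is the indicator vector of $J$. There are at most $2^{b+1+d+g}\le N^{1/9}$ classes. Let $Z(\tau,\kappa)$ count the keys of class $\tau$ with index $\kappa$. Split class $\tau$ into $\max_\kappa Z(\tau,\kappa)$ groups so that the keys of a group have distinct indices. They then also have distinct values of $D_j$.

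A group has one shared path that compares the address with $\rho_j$, followed by a complete tree on $D_j$. The leaf $D_j(y)$ of a member $y$ leads to two private nodes, which compare the address with $y$ on the positions $J_{\kappa(y)}$ of $C_j$. If all comparisons succeed, the lookup enters the group of $y$ in the next round, or accepts if $j=k$. Failed comparisons and unused leaves reject. Verification of $y$ starts in its group of round~1.

\emph{Correctness and steps.} A key tests every bit exactly once and is accepted. Let $x\ne y$ be an address that the root tree sends to $y$. Then $x$ is not a key. It follows the path of $y$ until it either fails a comparison or reaches a different leaf of some tree on $D_j$.

Suppose that this leaf belongs to another member $y'$. Choose a position $u\in J_{\kappa(y')}\setminus J_{\kappa(y)}$. The root tree has established that $x$ agrees with $y$ at position $u$ of $C_j$. But $y$ and $y'$ differ there, because they have the same class. So $x$ fails the check of $y'$. In every case $x$ is rejected within the number of steps that $y$ needs to finish the current round, which is at most~$h$.

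\emph{Size.} Fix a round. Given that $y$ is a key, the number of data bits that the root tree tests for $y$ has the same distribution for all $y$. Also, the number of addresses with index $\kappa$ whose fields are consistent with $\tau$ does not depend on $\kappa$. Hence $\Ex Z(\tau,\kappa)=\nu_\tau$ does not depend on $\kappa$, and $\sum_\tau\nu_\tau=N/2^d$.

Adding a key changes the class of at most one other key, namely the key that was alone in the leaf of the root tree where the new one falls. So changing the status of one address changes $Z(\tau,\kappa)$ by at most~2. The Efron--Stein inequality bounds the variance of a function of independent variables by the sum of its expected conditional variances in the single variables \cite{BLM}. It gives $\operatorname{Var}Z(\tau,\kappa)\le4p2^h=4N$. Thus the expected number of groups is at most
\[
\sum_\tau\bigl(\nu_\tau+2^d\cdot2\sqrt N\bigr)=O(N/h).
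\]
A group has at most $b+2^d\le3h$ shared nodes, and each key has two private nodes. Each of the $k=O(1/\alpha)$ rounds therefore has $O(N)$ nodes in expectation.
\end{proof}

Finally, we return to independent next hops with an arbitrary distribution $p$ of entropy $H$, and assume $\log(h\delta)=o(\sqrt{\log(2^hH)})$. Apply Corollary~\ref{cor:table} with $\cE=\sum_x\log(1/p_{f(x)})+\sqrt{2^hH}$ and take expectations. With $(1+o(1))h$ steps per lookup, the expected memory is at most
\[
(1+o(1))\,H
\]
bits per leaf of the complete trie, where the bound of \cite{TRK} for two next hops is $(6-2\log H)H$. The error terms decay slowly, so we claim no gain at present table sizes. We also leave open whether these DAGs can support the fast updates sought in \cite{RTKMH}.

\begin{thebibliography}{99}

\bibitem{EH} A.~Ehrenfeucht and D.~Haussler, ``Learning decision trees from random examples,'' \emph{Inform. and Comput.}, vol.~82, 1989.

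\bibitem{Fred} G.~N. Frederickson, ``Data structures for on-line updating of minimum spanning trees, with applications,'' \emph{SIAM J. Comput.}, vol.~14, 1985.

\bibitem{SU} R.~Sethi and J.~D. Ullman, ``The generation of optimal code for arithmetic expressions,'' \emph{J. ACM}, vol.~17, 1970.

\bibitem{TRK} J.~Tapolcai, G.~R\'etv\'ari and A.~K\H{o}r\"osi, ``Memory size bounds of prefix DAGs,'' arXiv preprint, May 2013.

\bibitem{RTKMH} G.~R\'etv\'ari, J.~Tapolcai, A.~K\H{o}r\"osi, A.~Majd\'an and Z.~Heszberger, ``Compressing IP forwarding tables: Towards entropy bounds and beyond,'' in \emph{ACM SIGCOMM}, 2013. Revised version: arXiv:1402.1194.

\bibitem{BGGLW} P.~Bille, P.~Gawrychowski, I.~L. G{\o}rtz, G.~M. Landau and O.~Weimann, ``Top tree compression of tries,'' in \emph{ISAAC}, 2019. arXiv:1902.02187.

\bibitem{GHJLN} M.~Ganardi, D.~Hucke, A.~Je\.z, M.~Lohrey and E.~Noeth, ``Constructing small tree grammars and small circuits for formulas,'' arXiv:1407.4286.

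\bibitem{KFY} J.~Kieffer, P.~Flajolet and E.-h. Yang, ``Universal lossless data compression via binary decision diagrams,'' arXiv:1111.1432.

\bibitem{Kuz} V.~A. Kuz'min, ``An estimate of the complexity of realizing Boolean functions by the simplest types of binary programs'' (in Russian), \emph{Diskret. Analiz}, vol.~29, 1976.

\bibitem{BHR} Y.~Breitbart, H.~Hunt III and D.~Rosenkrantz, ``On the size of binary decision diagrams representing Boolean functions,'' \emph{Theoret. Comput. Sci.}, vol.~145, 1995.

\bibitem{Lup} O.~B. Lupanov, ``An approach to the synthesis of control systems: The principle of local coding'' (in Russian), \emph{Problemy Kibernetiki}, vol.~14, 1965.

\bibitem{Pip} N.~Pippenger, ``Information theory and the complexity of Boolean functions,'' \emph{Math. Systems Theory}, vol.~10, 1977.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

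\bibitem{Juk} S.~Jukna, \emph{Boolean Function Complexity: Advances and Frontiers}. Springer, 2012.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.

\end{thebibliography}

\end{document}
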